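# Almost Sure Pointwise Consistency of Bayesian Neural Networks: A Rate Criterion and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the posterior distribution of a regression function, evaluated at a newly drawn auxiliary vector, converges almost surely to the true value. The setting is random-design regression with Student $t$ disturbances. For any fixed prior that meets standard prior mass and entropy conditions at a rate $\delta_n$, we prove that $\sum_n\delta_n^4<\infty$ is sufficient. Over all such priors, and for rates with $n^{1/3}\delta_n$ nondecreasing, this condition cannot be weakened. We apply it to the one-hidden-layer network of Liang and Kuk, with no cap on the number of hidden units and with the scale confined to a compact interval containing its true value. In every dimension and for every design with bounded support, the posterior is almost surely consistent at almost every point, provided that the regression function is a mixture of tanh units whose weights have slightly more than a first moment. Higher moments give almost sure rates and convergence of the posterior mean. Some such assumption is needed: for a certain singular design and continuous regression function, the posterior mean is almost surely unbounded at almost every point.

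**KEY WORDS:** Almost sure convergence; Bayesian model averaging; Bayesian neural network; Martingale; Posterior contraction; Prediction.

## 1. INTRODUCTION

Model-based survey estimators replace each unobserved value of the survey variable by a prediction from a model such as

$$y_t=g_0(x_t)+\epsilon_t,\qquad t=1,2,\dots,\tag{1}$$

where $x_t\in\mathbb R^p$ is a vector of auxiliary variables. Liang and Kuk (2004) take Student $t$ disturbances and estimate $g_0$ by averaging over the posterior of a Bayesian neural network (BNN). Their Theorem 2.1 concerns a new vector $x_0$ with the same distribution as the sampled ones. It asserts that, as the sample grows, (a) a posterior moment of order greater than two of the prediction at $x_0$ stays finite, (b) the average of $M$ posterior draws converges almost surely to $g_0(x_0)$, and (c) $M^{1/2}$ times the error has a nondegenerate normal limit. No condition on $g_0$ is stated. The argument is a Laplace approximation, which treats $g_0$ as exactly fitted by a network and the network as a regular parametric model.

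The later theory of BNNs measures errors in integrated norms. Lee (2000) proves Hellinger consistency. Polson and Ročková (2018), Kong and Kim (2025) and Castillo and Egels (2025) obtain nearly minimax rates in mean square. Nguyen, Westerhout and Arbel (2026) do so for clipped fractional posteriors of shallow networks, with priors that do not depend on the sample size. Wang and Ročková (2020) treat averages of the regression function, and Ohn (2026) treats mean square credible balls.

Such results do not give (b). A mean square rate $\delta_n$ bounds the probability of a large error at $x_0$ by a multiple of $\delta_n^2$. This bound is not summable over $n$, even at the parametric rate. The set of badly predicted points can shrink and still return to every point infinitely often.

Pointwise results exist for other procedures. Suitable local averages converge almost surely at almost every point for every distribution with an integrable response (Algoet and Györfi 1999). For non-Bayesian networks, Ding, Li, Liu and Xue (2026) give uniform rates with smooth activations, and Banerjee and Sarkar (2026) give pointwise rates with local training. Castillo (2014) obtains supremum norm rates for priors with a multiscale structure. The closest general result that we know is that of Giné and Nickl (2011), mainly for density estimation. They pass from a rate $\delta_n$ to a supremum norm rate of about $n^{1/2}\delta_n^2$, assuming that draws from the prior are uniformly well approximated at a prescribed resolution.

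In this paper we reach the same threshold, $n^{-1/4}$, at almost every point, with no assumption on the regularity of the draws or on the design. For a fixed prior that satisfies the usual conditions for the rate $\delta_n$, almost sure pointwise consistency follows from $\sum\delta_n^4<\infty$. For every regular rate with a divergent series, it fails for some prior.

We apply this criterion to the network of Liang and Kuk, without the cap on its width and with a proper prior on the scale. For bounded auxiliary variables, we prove their assertions (a) and (b), with rates, on infinite-dimensional classes that contain all finite networks and all infinitely differentiable functions. The posterior median is consistent on a larger class whose definition does not involve $p$. We also show that (a) and (b) can fail for a continuous $g_0$, and that (c) fails even for a smooth one.

Section 2 describes the model and states the results. Section 3 discusses what remains open. The proofs are in the Appendix.

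## 2. POINTWISE PREDICTION WITH BAYESIAN NEURAL NETWORKS

### 2.1 Bayesian Neural Network Models

Let $(x_t,\epsilon_t)$, $t=0,1,2,\dots$, be independent and identically distributed. The vector $x_t$ has distribution $\mu$ and is independent of $\epsilon_t$, and $\epsilon_t/\sigma_0\sim t(\nu)$ with $\nu>2$ known. The sample $D_n$ consists of $(x_1,y_1),\dots,(x_n,y_n)$, so the samples are nested. "Almost surely" (a.s.) refers to the joint distribution of $x_0$ and the whole sequence. The letters $c$ and $C$ denote positive constants that may change from line to line.

The network is

$$g_\theta(x)=\alpha_0+\sum_{i=1}^p\alpha_ix_i+\sum_{j=1}^H\beta_j\psi_{\gamma_j}(x),\qquad \psi_\gamma(x)=\tanh\Big(\gamma_0+\sum_{i=1}^p\gamma_ix_i\Big).\tag{2}$$

Its structure $\Lambda$ specifies which $\alpha_i$ are present, the number $H$ of hidden units, and a nonempty set of incoming connections for each hidden unit. A structure with $m\ge3$ connections has prior probability proportional to $\lambda^m/m!$. Given $\Lambda$, the weights are independent centred normal variables with fixed variances $\sigma_\alpha^2$, $\sigma_\beta^2$ and $\sigma_\gamma^2$. Independently, $\sigma^2$ has density proportional to $1/\sigma^2$ for $\sigma$ in a compact interval $I\subset(0,\infty)$ that contains $\sigma_0$.

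We call this the *BNN prior*. It differs from the prior of Liang and Kuk in that $H$ is not capped and $\sigma$ is confined to $I$. The likelihood is the ordinary $t(\nu)$ likelihood, and the output is not truncated.

Write $\pi$ for the prior of the full parameter $\theta$, $\Pi_n$ for the posterior given $D_n$, and $E_n$ for posterior expectation. Let $S$ be the sum of the squared weights. At most $C^m$ structures have $m$ connections. Hence the prior is proper, $m$ has all exponential moments, and

$$\pi(m\ge k)\le C^k/k!,\qquad \pi(S>u)\le Ce^{-cu},\qquad \|g_\theta\|_\infty\le C(m+S),\tag{3}$$

where the supremum is over any fixed bounded set.

### 2.2 Prediction with Bayesian Neural Networks

#### 2.2.1 Bayesian Model Averaging at a Point

Put $\Delta=g_\theta(x_0)-g_0(x_0)$. We consider regression functions that can be written on the support of $\mu$ as

$$g_0(x)=\alpha_0^*+\sum_{i=1}^p\alpha_i^*x_i+\int\psi_\gamma(x)\,\rho(d\gamma),\tag{4}$$

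where $\rho$ is a finite signed measure on $\mathbb R^{p+1}$.

**Theorem 2.1** *Let $\mu$ have bounded support, let $g_0$ have the form (4), and use the BNN prior.*

*(a) If $\int|\gamma|\{\log(2+|\gamma|)\}^{1/2}|\rho|(d\gamma)<\infty$, then*

$$E_n\min(1,\Delta^2)\to0\quad\text{a.s.}$$

*Consequently the posterior median of $g_\theta(x_0)$ converges a.s. to $g_0(x_0)$. So does the posterior mean of $g_\theta(x_0)$ truncated to $[-B,B]$, for any fixed $B\ge\|g_0\|_\infty$.*

*(b) If $\int|\gamma|^s|\rho|(d\gamma)<\infty$ for some $s>1$, and $\kappa=(p+2)/\{2(s+p+1)\}$, then for every $b<1-2\kappa$,*

$$E_n\min(1,\Delta^2)=o(n^{-b})\quad\text{a.s.}$$

*(c) If, in (b), $s>1+q(p+2)/2$ for some $q\ge1$, then*

$$E_n|\Delta|^q\to0\quad\text{and}\quad E_ng_\theta(x_0)\to g_0(x_0)\quad\text{a.s.}$$

*If also $q\ge2$, then $E_n|\Delta|^q=o(n^{-b})$ a.s. for every $b<1-(q+2)\kappa$.*

Without the logarithm, the condition in (a) defines the Barron space of the tanh activation (Li, Ma and Wu 2020). By Lemma A.1, the condition in (b) holds if the Fourier transform of an extension of $g_0$ has a finite absolute moment of order $s+1$.

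In particular, $s$ is arbitrary when $g_0$ is a finite network or is infinitely differentiable on $\mathbb R^p$. All posterior moments then converge, and the error of the posterior mean is a.s. $o(n^{-b})$ for every $b<1/2$. These conclusions also hold with the original cap on $H$, if $g_0$ is a network within the cap.

Universal approximation might suggest that continuity of $g_0$ is enough. It is not.

**Theorem 2.2** *For every $p$, $\nu$, $\sigma_0$ and choice of the BNN prior, there are a distribution $\mu$ on $[0,1]^p$ and a continuous function $g_0:[0,1]^p\to[0,1]$ such that, a.s.,*

$$\limsup_{n\to\infty}E_ng_\theta(x_0)=\infty,\qquad \limsup_{n\to\infty}\Pi_n\{g_\theta(x_0)>B\}=1\ \text{ for every }B.$$

The failure comes from the robustness of the $t$ likelihood. The posterior can treat a small group of ordinary observations as outliers in order to fit a slight feature elsewhere. As $n$ grows, it gives up one group after another.

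Theorem 2.1 rests on a result for general priors. Let $\pi$ be any prior on pairs $(g_\theta,\sigma)$ with $\sigma\in I$ that does not depend on $n$, with $g_\theta(x)$ jointly measurable. Let $p_\theta(y|x)$ and $p_0(y|x)$ be the model and true conditional densities. Define

$$h_x^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_0})^2dy,\qquad h^2(\theta)=\int h_x^2(\theta)\,\mu(dx),\qquad \chi^2(\theta)=E\frac{p_0}{p_\theta}(y_1|x_1)-1.$$

Suppose that $\delta_n\downarrow0$, and that $K_n=n\delta_n^2$ is nondecreasing and eventually at least $2\log n$. We say that $\pi$ *has rate* $\delta_n$ if the following two conditions hold.

(P1) For some $c_1$ and all large $n$, $\pi\{\chi^2(\theta)\le c_1\delta_n^2\}\ge e^{-c_1K_n}$.

(P2) For every $L>0$ there are sets $\Theta_n$, each covered by $e^{O(K_n)}$ Hellinger balls of radius $\delta_n$, with $\pi(\Theta_n^c)\le e^{-LK_n}$ for all large $n$.

These are the conditions of Ghosal, Ghosh and van der Vaart (2000), with $\chi^2$ neighbourhoods in place of Kullback–Leibler ones.

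**Theorem 2.3** *(a) Let $\mu$ and the measurable function $g_0$ be arbitrary, and let $\pi$ have rate $\delta_n$. If $a_n>0$ is nondecreasing and $\sum_na_n\delta_n^4<\infty$, then*

$$a_nE_n\min(1,\Delta^2)\to0\quad\text{a.s.}$$

*(b) Suppose that $\delta_n\downarrow0$, that $n^{1/3}\delta_n$ is nondecreasing, and that $\sum_n\delta_n^4=\infty$. Let $\mu$ be uniform on $[0,1]$ and $g_0=0$. Then some prior with rate $\delta_n$ satisfies*

$$\limsup_{n\to\infty}\Pi_n(\Delta\ge1)>0\quad\text{a.s.}$$

For example, a rate of order $n^{-1/4}(\log n)^{-a}$ guarantees almost sure pointwise consistency for all priors exactly when $a>1/4$.

#### 2.2.2 Estimators for Unsampled Elements

Let $\theta_1,\dots,\theta_M$ be drawn by a sampler in its stationary distribution $\Pi_n$, and put $\bar g_{n,M}=M^{-1}\sum_ig_{\theta_i}$. Under Theorem 2.1(c), Jensen's inequality gives

$$\sup_{M\ge1}E\big\{|\bar g_{n,M}(x_0)-g_0(x_0)|^q\,\big|\,D_n,x_0\big\}\le E_n|\Delta|^q\to0\quad\text{a.s.}\tag{5}$$

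This holds simultaneously for any countable collection of unsampled elements drawn from $\mu$ independently of the sample. For each fixed finite group of them, the posterior mean of the regression total converges a.s. to its true value.

Inequality (5) also shows that assertion (c) of Liang and Kuk cannot be retained. Take $g_0$ to be a finite network, $q=2$ and $M=\lfloor n^{1/2}\rfloor$. Then $ME_n\Delta^2\to0$ a.s., so $M^{1/2}\{\bar g_{n,M}(x_0)-g_0(x_0)\}$ tends to zero in probability.

## 3. DISCUSSION

Almost sure convergence at a new point is a stronger property than convergence in an integrated norm, and the series $\sum\delta_n^4$ determines when the standard conditions guarantee it. The proof of Theorem 2.3(a) in fact gives $a_nE_nh_{x_0}^2\to0$ a.s. in any model with positive conditional densities.

Several questions remain. The sharpness in Theorem 2.3(b) is over all priors, and the prior constructed there is not a network prior. For the BNN prior, the exact boundary lies somewhere between Theorems 2.1 and 2.2. The design in Theorem 2.2 is singular, and we do not know whether the same failure occurs for a uniform design. Our condition for the untruncated mean is stronger than that for the median. Finally, we prove no limit distribution, so the results do not validate confidence intervals or mean squared error estimators.

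## APPENDIX

We first record the published tools that are used.

**Formula A.1** (Le Cam–Birgé tests; Ghosal and van der Vaart 2017, Proposition D.8). If $P_0$ and $P_1$ are at Hellinger distance $d$, there is a test based on $n$ independent observations whose error probabilities are at most $e^{-nd^2/8}$, under $P_0$ and under every $P$ at distance less than $d/2$ from $P_1$.

**Formula A.2** (Ville's inequality and Lévy's lemma; see Williams 1991). A nonnegative martingale $U_n$ and a bounded stopping time $\tau$ satisfy $P(\sup_{n\ge\tau}U_n>u\mid\mathcal F_\tau)\le U_\tau/u$ for every $\mathcal F_\tau$-measurable $u>0$. If $(\mathcal G_j)$ is a filtration and $B_j\in\mathcal G_{j+1}$, then a.s. on $\{\sum_jP(B_j|\mathcal G_j)<\infty\}$ only finitely many $B_j$ occur.

**Formula A.3** (Kochen and Stone 1964). If $\sum_jP(G_j)=\infty$, then infinitely many $G_j$ occur with probability at least $\limsup_k\{\sum_{j\le k}P(G_j)\}^2/\sum_{i,j\le k}P(G_i\cap G_j)$.

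Let $f_\sigma$ be the $t(\nu)$ density with scale $\sigma$. The half-line $y>g_\theta(x)$ has probability $1/2$ under $p_\theta$. Comparing this with its true probability, and bounding total variation by Hellinger distance, gives

$$h_x^2(\theta)\ge c\min\{1,(g_\theta(x)-g_0(x))^2\}.\tag{6}$$

The derivatives of $\log f_\sigma(y-u)$ in $u$ and $\sigma\in I$ are uniformly bounded. Therefore the Hellinger distance is Lipschitz in $(g_\theta,\sigma)$ for the supremum norm, and

$$\chi^2(\theta)\le C_B\{\|g_\theta-g_0\|_{L^2(\mu)}^2+(\sigma-\sigma_0)^2\}\quad\text{if }\|g_\theta-g_0\|_\infty\le B.\tag{7}$$

Throughout, $R_n(\theta)=\prod_{t=1}^n(p_\theta/p_0)(y_t|x_t)$ and $Z_n=\int R_n\,d\pi$. Both are positive martingales for the filtration $\mathcal F_n$ generated by $D_n$.

### Proof of Theorem 2.3

**Part (a).** The first step is the standard contraction argument. By Jensen's inequality on the set in (P1), $EZ_n^{-1}\le e^{2c_1K_n}$. Since $\sum e^{-K_n}<\infty$, with $c_2=2c_1+1$ we have

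$$Z_n\ge e^{-c_2K_n}\quad\text{for all large }n,\text{ a.s.}\tag{8}$$

Take $L=c_2+2$ in (P2). Apply Formula A.1 to the centre of each covering ball that meets $\{h>A\delta_n\}$, and let $\varphi_n$ be the maximum of these tests. For a large constant $A$ and all large $n$,

$$E\varphi_n\le e^{-K_n},\qquad E\Big[(1-\varphi_n)\int_{h>A\delta_n}R_n\,d\pi\Big]\le2e^{-(c_2+2)K_n}.$$

The Borel–Cantelli lemma and (8) give $\Pi_n(h>A\delta_n)=O(e^{-K_n})$ a.s. As $h^2\le2$,

$$E_nh^2=O(\delta_n^2)\quad\text{a.s.}\tag{9}$$

We now replace the sum over all sample sizes by a sum over the times at which $Z_n$ halves. This way of counting recalls the mistake bounds of Littlestone and Warmuth (1994). Put $\tau_0=1$, and let $\tau_{j+1}$ be the first $n>\tau_j$ such that either $n$ is a power of two or $Z_n<Z_{\tau_j}/2$. These stopping times satisfy $\tau_{j+1}\le2\tau_j$.

For $N=2^k$, the number of $\tau_j$ in $[N,2N)$ is at most

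$$1+\log_2\Big(Z_N\big/\min_{N\le n<2N}Z_n\Big)=O(K_N)\quad\text{a.s.}\tag{10}$$

Here we used (8), $K_{2N}\le2K_N$, and $\sup_nZ_n<\infty$ a.s.

Fix $x$ and $\eta>0$. The process $U_n=\int h_x^2R_n\,d\pi$ is a nonnegative martingale. For $\tau_j\le n<\tau_{j+1}$,

$$E_nh_x^2=U_n/Z_n\le2U_n/Z_{\tau_j}.$$

Let $B_j$ be the event that $a_nE_nh_x^2>\eta$ for some $n$ in this range. It belongs to $\mathcal F_{\tau_{j+1}}$, and Ville's inequality gives

$$P(B_j\mid\mathcal F_{\tau_j})\le2\eta^{-1}a_{2\tau_j}E_{\tau_j}h_x^2.$$

By Lévy's lemma, applied for rational $\eta$, $a_nE_nh_x^2\to0$ a.s. on the event

$$\Sigma(x):=\sum_ja_{2\tau_j}E_{\tau_j}h_x^2<\infty.$$

By (9) and (10), there is an a.s. finite $C'$ such that

$$\int\Sigma(x)\,\mu(dx)=\sum_ja_{2\tau_j}E_{\tau_j}h^2\le C'\sum_k2^ka_{2^{k+2}}\delta_{2^k}^4.$$

The last series is at most a multiple of $\sum a_n\delta_n^4$, because $\delta_n^2\ge\delta_{2^k}^2/8$ for $2^{k+2}\le n<2^{k+3}$. Thus $\Sigma(x_0)<\infty$ a.s. Fubini's theorem and (6) finish the proof.

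**Part (b).** The prior consists of spikes that survive as long as no observation falls on them. The construction is related in spirit to the inconsistency example of Barron, Schervish and Wasserman (1999).

Multiplying $\delta_n$ by a constant will not affect the verification of (P1) and (P2), so assume $\delta_1<1$. The monotonicity assumptions give

$$\delta_n^2/4\le K_{n+1}-K_n<1.$$

For $j\ge1$, let $n_j$ be the first $n$ with $K_n\ge j$. Put $k_j=K_{n_j}\in[j,j+1)$ and $d_j=\delta_{n_j}^2$. Then $\sum_{n_j\le n<n_{j+1}}\delta_n^4\le8d_j$, so $\sum d_j=\infty$.

The sequence $k_j^2d_j$ is nondecreasing. Hence, for $l>j$, $n_jd_l\ge k_j^3/k_l^2\ge3k_j-2k_l$. It follows that

$$n_jd_l\ge j\quad(l\le j),\qquad n_jd_l\ge3j-2l-2\quad(l>j).\tag{11}$$

Choose Borel sets $A_{ji}\subset[0,1]$, for $j\ge1$ and $1\le i\le\lceil e^j\rceil$, that are mutually independent under $\mu$ and have measure $q_j=1-\exp(-d_j-1/n_j)$. Write $f=f_{\sigma_0}$. Choose $T_j\ge1$ so large that

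$$1-q_j+\int f(y-T_j)^uf(y)^{1-u}dy\le e^{-d_j}\qquad\text{for }u=\tfrac1{16}\text{ and }u=\tfrac12.$$

This is possible because the integral tends to zero as $T_j\to\infty$. Also choose $b_j>0$ with $\int\{f(y-b_j)f(y)\}^{1/2}dy=e^{-4d_j}$. By (6), $b_j^2=O(d_j)$.

Level $j$ consists of the spikes $T_j1_{A_{ji}}$ and the constant function $b_j$. Give each of them prior mass proportional to $e^{-8j}$, and fix $\sigma=\sigma_0$. For $n_j\le n<n_{j+1}$, the constant $b_{j+1}$ verifies (P1), by (7). The levels up to $LK_n$ verify (P2).

Let $Y_j$ be the sum of $e^{8(j-l)}R_{n_j}$ over all functions of all levels $l$. A spike of level $l$ has $ER_n^u\le e^{-nd_l}$ for both values of $u$, and the constant has $ER_n^{1/2}=e^{-4nd_l}$. Split $Y_j$ into the contributions $Y_j'$ of spikes with $l\le j$, $Y_j''$ of spikes with $l>j$, and $Y_j'''$ of constants. Subadditivity of $z\mapsto z^u$ and (11) give

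$$E(Y_j')^{1/16}\le2\sum_{l\le j}e^{-(j-l)/2},\qquad E(Y_j'')^{1/2}\le2\sum_{l>j}e^{2-(l-j)},$$

$$E(Y_j''')^{1/2}\le\sum_{l\le j}e^{-4l}+\sum_{l>j}e^{-4(l-j)}.$$

These bounds are uniform in $j$. So for each $\eta\in(0,1)$ there is a constant $B$ with $P(Y_j\le B)\ge1-\eta$ for all $j$.

Let $F_{ji}$ be the event that $x_0\in A_{ji}$ and $x_1,\dots,x_{n_j}\notin A_{ji}$. These events are independent. Since $P(F_{ji})\ge q_je^{-j-2}$ and $q_j\ge d_j/2$, their probabilities have an infinite sum.

Let $G_{ji}$ be the intersection of $F_{ji}$ with the event that $Y_j$, without the term of spike $(j,i)$, is at most $B$. The latter event depends only on the disturbances and on membership in the other sets, so it is independent of $F_{ji}$. Thus $P(G_{ji})\ge(1-\eta)P(F_{ji})$, while distinct pairs satisfy $P(G_{ji}\cap G_{j'i'})\le P(F_{ji})P(F_{j'i'})$.

By Formula A.3, infinitely many $G_{ji}$ occur with probability at least $(1-\eta)^2$. On $G_{ji}$, spike $(j,i)$ has likelihood ratio one, and so $\Pi_{n_j}(\Delta\ge1)\ge1/(1+B)$. Letting $\eta\to0$ proves the result. ∎

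### Proof of Theorem 2.1

Let $r=r_n$ be a positive power of $n$. Let $K_n$ satisfy the monotonicity requirements of Section 2.2.1, with

$$K_n\ge c\Big\{r^{p+2}(\log n)^p+n^{1/2}\,\omega(r)\Big\},\qquad \omega(r)=\int_{|\gamma|>r}|\gamma|\,|\rho|(d\gamma).\tag{12}$$

We first show that the BNN prior has rate $(K_n/n)^{1/2}$.

*Condition (P2).* Put $\Theta_n=\{m\le AK_n/\log n,\ S\le AK_n\}$. Since $K_n$ exceeds a power of $n$, (3) gives $\pi(\Theta_n^c)\le e^{-LK_n}$ for $A$ large enough. There are $e^{O(K_n/\log n)}$ structures in $\Theta_n$. Within each, the weights and the Lipschitz constant of the map from weights to $g_\theta$ are bounded by powers of $n$. A grid of mesh $n^{-C}$ in the weights and in $\sigma$ gives the required cover.

*Condition (P1).* We construct a network $g^*$ with the affine part of (4) and

$$\sum_j|\beta_j|\le C,\qquad H\log n+\sum_j|\gamma_j|^2\le CK_n,\qquad \|g^*-g_0\|_{L^2(\mu)}^2\le CK_n/n.\tag{13}$$

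Consider first $|\gamma|\le r$. Divide a cube containing the support of $\mu$ into $O(r^p)$ cubes of side $c/r$. The function tanh is analytic and bounded in the strip $|\operatorname{Im}z|\le1$. So, for small $c$, the piecewise Taylor polynomial $T_\gamma$ of degree $\lceil\log_2n\rceil$ is within $C/n$ of $\psi_\gamma$. All the $T_\gamma$ lie in one linear space of dimension $d=O\{(r\log n)^p\}$. By Carathéodory's theorem,

$$\int_{|\gamma|\le r}T_\gamma\,\rho(d\gamma)=\sum_{j=1}^{d+1}\beta_jT_{\gamma_j},\qquad |\gamma_j|\le r,\quad \sum_j|\beta_j|\le|\rho|(\mathbb R^{p+1}).$$

Hence $\sum_j\beta_j\psi_{\gamma_j}$ approximates this part of (4) within $C/n$.

For $|\gamma|>r$ we use a weighted form of Maurey's sampling argument (see Barron 1993). Draw units from a Poisson process with intensity $n^{1/2}|\gamma|^{-1}|\rho|(d\gamma)$. Give the unit $\gamma$ the output weight $\pm n^{-1/2}|\gamma|$, with the sign of $\rho$ at $\gamma$. The resulting network is unbiased for this part of (4), with variance at most $n^{-1/2}\omega(r)$ at each $x$. Also,

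$$E\sum_j|\gamma_j|^2=n^{1/2}\omega(r),\qquad E\sum_j|\beta_j|\le|\rho|(\mathbb R^{p+1}).$$

By Markov's inequality, some realization has integrated squared error and both sums at most four times these bounds. Since $r^2\ge\log n$ for large $n$, adding the two networks gives (13).

Now take the fully connected structure with the same hidden units. Let each weight lie within $n^{-2}$ of that of $g^*$, and let $|\sigma-\sigma_0|\le n^{-2}$. By (13), this set has prior mass at least $e^{-CK_n}$. On it, $\|g_\theta-g^*\|_\infty\le C/n$ and $\|g_\theta-g_0\|_\infty\le C$. Condition (P1) follows from (7).

**Part (a).** Take $r_n=n^{1/(4p+8)}$ and

$$K_n=n^{1/3}+n^{1/2}\int|\gamma|\min(1,|\gamma|/r_n)\,|\rho|(d\gamma).$$

This sequence increases and satisfies (12), and $K_n/n\downarrow0$. Moreover,

$$\sum_nn^{-1}\min(1,|\gamma|^2/r_n^2)\le C\log(2+|\gamma|).$$

Minkowski's integral inequality and the assumption on $\rho$ therefore give $\sum(K_n/n)^2<\infty$. Apply Theorem 2.3(a) with $a_n=1$.

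**Part (b).** Take $r_n=n^{1/\{2(s+p+1)\}}$. Since $\omega(r)\le Cr^{1-s}$, (12) holds with $K_n=n^{\kappa'}$ for any $\kappa'\in(\kappa,1/2)$. Apply Theorem 2.3(a) with $a_n=n^b$, where $0\le b<1-2\kappa'$, and let $\kappa'\downarrow\kappa$.

**Part (c).** On $\Theta_n$, (3) gives $|\Delta|\le CK_n$, so

$$|\Delta|^q\le\min(1,|\Delta|)^q+CK_n^q\min(1,\Delta^2).$$

By (3) and the Cauchy–Schwarz inequality,

$$E\int_{\Theta_n^c}\|g_\theta-g_0\|_\infty^qR_n\,d\pi\le C\pi(\Theta_n^c)^{1/2}.$$

With $L=2c_2+4$, the Borel–Cantelli lemma and (8) show that $\Theta_n^c$ contributes $O(e^{-K_n})$ to $E_n|\Delta|^q$, a.s. The assumption on $s$ is equivalent to $(q+2)\kappa<1$. The assertions now follow from part (b), on taking $\kappa'$ close to $\kappa$.

Finally, suppose that $H$ is capped and that $g_0$ is a network within the cap. Then (3) still holds, and the proof applies with $g^*=g_0$ and $K_n=n^{\kappa'}$ for any $\kappa'\in(0,1/2)$. ∎

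The following lemma justifies the comments after Theorem 2.1.

**Lemma A.1** *Let $s\ge1$. If $g_0(x)=\int e^{iw'x}\tilde g(dw)$ on a bounded set and $\int(1+|w|)^{s+1}|\tilde g|(dw)<\infty$, then (4) holds there with $\int(1+|\gamma|)^s|\rho|(d\gamma)<\infty$.*

**Proof:** The Fourier transform of $\operatorname{sech}^2$ is smooth and has no real zeros. Choose a Schwartz function $\Gamma$ whose transform is its reciprocal on $[-1,1]$. If a Schwartz function $F$ has spectrum in $[-A,A]$, with $A\ge1$, then

$$F(z)=\int\tanh\{A(z-b)\}\,v(b)\,db,\qquad v=A\Gamma(A\,\cdot)*F',$$

as one checks by differentiating and using $\int v=0$. Moreover, $\int(1+|b|)^s|v|\le C\int(1+|b|)^s|F'|$.

Let $\chi$ be smooth, compactly supported and equal to one on a sufficiently large interval. Write its dyadic frequency decomposition as $\sum_{j\ge0}\chi_j$. Here $\chi_j$ has spectrum in $[-2^j,2^j]$, and its Schwartz seminorms decay faster than every power of $2^{-j}$.

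For $w\ne0$, apply the formula to $F(z)=\chi_j(z)e^{i|w|z}$, with $A=|w|+2^j$ and $z=w'x/|w|$. Summing over $j$ represents $e^{iw'x}$ by a complex measure for which the integral of $(1+|\gamma|)^s$ is at most $C(1+|w|)^{s+1}$. Integrate against $\tilde g$ and take real parts. An atom at $w=0$ goes into the intercept. ∎

### Proof of Theorem 2.2

We will show that, on a very small cluster of design points, the posterior carries out polynomial regression whose degree rises with $n$. We begin with a design on which this regression behaves badly.

Let $\ell_\sigma(u)=E\log\{f_\sigma(\epsilon_1)/f_\sigma(\epsilon_1-u)\}$. This function is jointly continuous, even in $u$, and zero at $u=0$. It is strictly increasing in $|u|$, because $|\epsilon_1-u|$ is strictly stochastically increasing in $|u|$. Uniformly in $\sigma\in I$, it tends to infinity with $|u|$ and is at most $C\log(2+|u|)$.

**Lemma A.2** *For all $\eta,T>0$ there is a distribution $Q$ on finitely many positive numbers, including distinct points $\xi_0,\dots,\xi_J$ with $Q\{\xi_1,\dots,\xi_J\}\ge1/6$, that has the following property. Put $\phi=\eta1_{\{\xi_0\}}$. For $1\le k\le J$ and $\sigma\in I$, every minimizer of $\int\ell_\sigma(P-\phi)\,dQ$ over polynomials $P$ of degree at most $J+k$ satisfies $P(\xi_k)>T$.*

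**Proof:** Put $w_0=1$ and choose $2/J>w_1>\dots>w_J>1/J$. For $a,b\in\mathbb R^{J+1}$, indexed from zero, define

$$\mathcal L_\sigma(a,b)=2\ell_\sigma(a_0)+\ell_\sigma(b_0-\eta)+\sum_{i=1}^Jw_i\{2\ell_\sigma(a_i)+\ell_\sigma(b_i)\}.$$

We first minimize this over the space $W_k$ of pairs for which $u=b-a$ lies in

$$V_k=\{u:\ u_1+\dots+u_k=J^2u_0,\ \ u_i=0\text{ for }i>k\}.$$

The point with $b_0=\eta$, $b_k=J^2\eta$ and all other coordinates zero has cost $O(J^{-1}\log J)$. Fix $J$ so large that this is below $\min_\sigma\ell_\sigma(\eta/4)$ and that $J\eta/4>T$. Every minimizer then has $u_0>\eta/2$.

For $i\ge1$, the minimum of $2\ell_\sigma(a_i)+\ell_\sigma(b_i)$ given $u_i$ is even and strictly increasing in $|u_i|$. Three facts about a minimizer follow.

- No $u_i$ is negative. Otherwise it and a positive coordinate among $u_1,\dots,u_k$ could both be moved towards zero.
- The coordinate $u_k$ is the largest of $u_1,\dots,u_k$. Otherwise an exchange would lower the cost, since $w_k$ is the smallest of $w_1,\dots,w_k$.
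- We have $|a_k|\le|b_k|$. Otherwise replacing $(a_k,b_k)$ by $(-b_k,-a_k)$ would lower the cost.

Thus $b_k\ge u_k/2>J\eta/4>T$.

Next we approximate $W_k$ by spaces of polynomial values. For $A>1$ put $z_i=A^i$, $0\le i\le J$, and $\Omega(z)=\prod_i(z-z_i)$. Let

$$v_0=-J^{-2},\qquad v_i=(-1)^iA^{-i(i-1)/2}\ \ (i\ge1),\qquad \xi_i=z_i+tv_i/\Omega'(z_i),$$

where $t>0$ is small. Associate with a polynomial $P$ the pair $a_i=P(z_i)$, $b_i=P(\xi_i)$.

A basis for the polynomials of degree at most $J+k$ consists of the Lagrange polynomials of $z_0,\dots,z_J$ together with

$$t^{-1}A^{-l(l+1)/2}\,\Omega(z)z^l,\qquad 0\le l<k.$$

Write $\mathbf e_i$ for the unit vectors. As $t\to0$, the Lagrange polynomials give the pairs $(\mathbf e_i,\mathbf e_i)$. The other polynomials give $a=0$ and $b_i=A^{-l(l+1)/2}v_iz_i^l$. For $i\ge1$ this equals $(-1)^iA^{-(i-l)(i-l-1)/2}$.

Now let $A\to\infty$. The vector $b$ tends to $-(J^{-2}\mathbf e_0+\mathbf e_1)$ when $l=0$, and to $(-1)^l(\mathbf e_l-\mathbf e_{l+1})$ when $l\ge1$. These limits form a basis of $V_k$. So, along a suitable sequence $(A,t)$, the spaces of polynomial values converge to $W_k$ for all $k$.

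The cost is continuous and tends to infinity with $(a,b)$, uniformly in $\sigma$. Hence the minimizers over these spaces are bounded, and their limit points, with $\sigma$ also converging, are minimizers over $W_k$. Far enough along the sequence, they all satisfy $b_k>T$. Let $Q$ give $z_i$ and $\xi_i$ masses proportional to $2w_i$ and $w_i$. Since $\sum_{i\ge1}w_i>1$, the bound $1/6$ holds. ∎

**Construction of the design.** We use only the first auxiliary variable and set the others to zero. We will take

$$x=\sum_{j\ge1}r_j\zeta_j,\qquad g_0(x)=\sum_{j\ge1}\phi_j(\zeta_j),\tag{14}$$

with independent $\zeta_j\sim Q_j$. Each observation has its own copy of $(\zeta_j)$. The *stage $j$ data* keep the first $j$ terms of both series and the same disturbances.

Start with the tolerance $\iota_0=1$. Given stage $j-1$ and a tolerance $\iota_{j-1}$, take $Q_j$ and $\phi_j$ from Lemma A.2 with $\eta=\iota_{j-1}/2$ and $T=j$. Let $\mathcal Z$ be the finite set of design points at stage $j-1$, with probabilities $\mu_z$ and regression values $g_z\ge0$. It remains to choose $r=r_j$.

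Fix $k\le J$ and put $D=J+k$. Choose $\tau$ with

$$\frac D{D+1}<\tau<\frac{D+1}{D+2},$$

and let $n=\lceil r^{-2\tau}\rceil$. We claim that, for the stage $j$ data and each $z\in\mathcal Z$,

$$E_n\{j-g_\theta(z+r\xi_k)\}_+\to0\quad\text{in probability as }r\to0.\tag{15}$$

Let $v$ be the finite vector with coordinates $v_z(\zeta)=g_\theta(z+r\zeta)-g_z$, for $z\in\mathcal Z$ and $\zeta$ in the support of $Q_j$. Let $W$ be the subspace on which every $v_z$ is a polynomial of degree at most $D$.

**The prior on small clusters.** The derivative of $g_\theta$ of order $D+1$ is at most

$$C\sum_i|\beta_i||\gamma_i|^{D+1}\le CS^{(D+2)/2}.$$

For any fixed $L$, Taylor's theorem therefore gives

$$\operatorname{dist}(v,W)\le C_Lr^{D+1}n^{(D+2)/2}\to0\qquad\text{on }\{S\le Ln\}.\tag{16}$$

Conversely, every fixed neighbourhood of a point of $W\times I$ has prior mass $e^{-o(n)}$. To show this we use the familiar way of obtaining polynomials from nearly flat units (Mhaskar 1996; see also Driscoll and Fornberg 2002).

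The functions $\tanh^{(i)}$, $0\le i\le D$, are polynomials in tanh of distinct degrees. We can therefore choose $b_0,\dots,b_D$ so that the matrix $(\tanh^{(i)}(b_l))$ is invertible. Put $w=r^{-D/(D+1)}$, so that $(wr)^{-D}=w$. For any polynomial $P_z$ of degree at most $D$, matching Taylor coefficients gives weights $\beta_l=O(w)$ such that

$$G_z(x)=\sum_{l=0}^D\beta_l\tanh\{b_l+w(x-z)\}\quad\text{satisfies}\quad G_z(z+r\zeta)=P_z(\zeta)+O(wr).$$

On each of the other clusters, $G_z$ is within $o(1)$ of a constant of size $O(w)$. Tanh units span all functions on the finite set $\mathcal Z$. So these constants can be cancelled by a network with fixed inner weights and output weights $O(w)$. This correction varies by $O(wr)=o(1)$ within each cluster.

We have thus approximated all the $P_z$ with a bounded number of weights, each of size $O(w)$. Perturbing the weights by $r^2$ changes the output by $o(1)$. The prior mass of the neighbourhood is therefore at least $\exp\{-Cw^2-C\log(1/r)\}=e^{-o(n)}$.

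**The likelihood.** For the stage $j$ data, $R_n$ is a function of $(v,\sigma)$ whose distribution, given $n$, does not involve $r$. By the law of large numbers and the boundedness of the scores, $-n^{-1}\log R_n$ converges in probability, uniformly on compact sets, to

$$\mathcal D(v,\sigma)=E\log\frac{f_{\sigma_0}}{f_\sigma}(\epsilon_1)+\sum_z\mu_z\int\ell_\sigma(v_z-\phi_j)\,dQ_j.$$

With probability tending to one, every design point carries at least $cn$ observations with $|\epsilon_t|\le1$, and $-\sum_t\log f_{\sigma_0}(\epsilon_t)\le Cn$. Since $f_\sigma$ is bounded, we then have $\log R_n\le n(C-c\log\|v\|_\infty)$ for all large $v$. So large $v$ can be disregarded.

Let $\mathcal D^*$ be the minimum of $\mathcal D$ on $W\times I$. By Lemma A.2, every minimizer has $v_z(\xi_k)>j$. Compactness, (16) and the prior mass bound now give a constant $e_0>0$ such that, for each fixed $L$ and with probability tending to one,

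$$Z_n\ge e^{-n(\mathcal D^*+e_0)},\qquad R_n\le e^{-n(\mathcal D^*+2e_0)}\ \text{ on }\{S\le Ln,\ v_z(\xi_k)\le j\}.$$

The integrand in (15) vanishes when $v_z(\xi_k)>j$. It is at most $j+\|g_\theta\|_\infty$, which is square integrable under the prior. By (3), its integral against $R_n\,d\pi$ over $\{S>Ln\}$ has expectation at most $Ce^{-cLn}$. Taking $L$ large proves (15).

**Passage to the limit.** Choose $r_j$ so small that $r_j\zeta_j\le\iota_{j-1}/2$ and the $J$ sample sizes above all exceed $j$. Require also that, with probability greater than $1-2^{-j}$, the expression in (15) is below $1/j$ for all $k$ and $z$.

By dominated convergence, this expression is continuous in the data and in the point of evaluation. Hence there is $\iota_j\le\iota_{j-1}/2$ such that, with probability greater than $1-2^{-j}$, all these inequalities survive any change of at most $\iota_j$ in each data coordinate and in the point. Take $\iota_j$ also below a third of the smallest gap between the stage $j$ design points. This completes the induction.

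Both series in (14) take values in $[0,1]$, and their tails after stage $j$ are at most $\iota_j$. The map $(\zeta_j)\mapsto x$ is continuous and injective on a compact product space. So $g_0$ is continuous on the support of $\mu$, and it extends continuously to $[0,1]^p$ with values in $[0,1]$.

By the first Borel–Cantelli lemma, the stage $j$ inequalities hold for the actual data for all large $j$, a.s. By the second, the digit $\zeta_j$ of $x_0$ is one of the points $\xi_1,\dots,\xi_J$ of stage $j$ for infinitely many $j$. For each large $j$ of this kind there is an $n>j$ with $E_n\{j-g_\theta(x_0)\}_+<1/j$. For that $n$,

$$E_ng_\theta(x_0)>j-1/j,\qquad \Pi_n\{g_\theta(x_0)\le j-1\}<1/j.$$

This proves the theorem. ∎
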